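# Parallel generalised gossiping: the exact number of steps on a complete graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalised gossip problem, $n$ agents must reach shared knowledge of depth $d$ of all their secrets. Cooper, Herzig, Maffre, Maris and Régnier state that, when disjoint two-way calls can be made in parallel and $n$ is odd, this takes at least $dk+1$ steps, where $k=\lceil\log_2 n\rceil$. We show that this bound fails for every odd $n\ge3$ and every $d\ge3$, and we determine the optimum. For odd $n\ge 3$, on any graph with a spanning balanced complete bipartite subgraph, it is $d(k-1)+2$ if $n\le\frac34 2^k$, and $d(k-1)+2+\lfloor d/2\rfloor$ otherwise. No graph allows fewer steps. We also find the exact optimum, at every depth, when any set of at most $q$ agents may hold a conference call. For $n>q\ge3$, one epistemic level then costs $\lceil\log_q n\rceil-1$ steps on average, plus $0$, $1/3$ or $1/2$ according to the value of $n$.

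## 1 Introduction

Each of $n$ agents holds a secret, and agents who call each other exchange everything they know. The classical gossip problem asks how quickly all secrets can reach all agents; see [4] for a survey. Its epistemic generalisation [5, 1, 2] also asks for acknowledgements. At depth 2, everybody must know that everybody has all the secrets, and each further level adds another "everybody knows that".

We study the parallel version introduced by Cooper, Herzig, Maffre, Maris and Régnier [1], in which disjoint calls are simultaneous and the cost is the number of steps. Let $k=\lceil\log_2 n\rceil$. For graphs containing $K_{\lceil n/2\rceil,\lfloor n/2\rfloor}$, those authors give protocols with $d(k-1)+1$ steps for even $n$ and $dk+1$ steps for odd $n$. Their Theorem 8 asserts that both are optimal. (Statement numbers refer to the arXiv text of [1]; we have not compared it with the full text of the journal article [2].)

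The assertion is correct for even $n$, but not for odd $n$. Its proof charges an extra step at every level because some agent is always idle. However, an idle agent need not cause a delay, since the partner from its last call can pass on its acknowledgement. We determine exactly how much this saves. For odd $n\ge3$, on the same graphs, the optimal number of steps is

$$
\begin{cases}
d(k-1)+2 & \text{if } n\le 3\cdot2^{k-2},\\
d(k-1)+2+\lfloor d/2\rfloor & \text{if } n>3\cdot2^{k-2}.
\end{cases}
$$

Up to three quarters of the next power of two, an odd number of agents thus costs one extra step in total, whatever the depth. Beyond that point it also costs one step at every second level. The lower bound holds on every graph. It comes from a conflict between consecutive levels: completing a level quickly requires many calls in its last step, whereas completing the next one quickly requires few.

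Section 2 defines the model. Section 3 gives the protocols for odd $n$, followed by the matching lower bound. Section 4 solves the problem in which any set of at most $q$ agents can hold a call. Section 5 contains a discussion and open problems.

## 2 Epistemic goals and parallel calls

We use the model of [1], allowing a call to have more than two participants. The agents are $1,\dots,n$, with $n\ge2$. A *fluent* of depth $r\ge0$ is an expression $K_{i_1}\cdots K_{i_r}s_j$. Agent $i$ *knows* the fluent $f$ if $K_if$ is true, and knows a conjunction if it knows every conjunct. Initially, the true fluents are the secrets $s_j$ and the fluents with $i_r=j$.

A *call* among a set $C$ of agents makes $K_{i_1}\cdots K_{i_r}f$ true whenever $i_1,\dots,i_r\in C$ and some member of $C$ knew $f$ beforehand. It has no other effect. Two facts follow directly from this rule, the first by induction on the number of calls.

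- **(F1)** A fluent which is known to some agent is true.
- **(F2)** At the end of a call, if one participant knows $f$, then $K_if$ and $K_iK_jf$ hold for all participants $i,j$.

A *step* is a partition of the agents into *blocks*. An agent alone in its block is idle, and every other block holds a call. *Time* $t$ is the moment just after step $t$. In Parallel-gossip$_G(d)$, each call must be an edge of the graph $G$. In Conference-gossip$_{n,q}(d)$, any set of at most $q$ agents may hold a call. In both problems the goal is to make all fluents of depth at most $d$ true.

As in [1], let $T_r$ be the conjunction of all fluents of depth $r-1$. An agent who knows $T_r$ is an *$r$-expert*. By (F1), the goal is equivalent to every agent being a $d$-expert. The *level-$r$ receipt* of agent $w$ is $K_wT_r$ if $r\ge1$, and $s_w$ if $r=0$. An agent is therefore an $(r+1)$-expert exactly when it knows all $n$ level-$r$ receipts.

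A family of calls made in one step *carries level $r$* if, at the end of that step, each level-$r$ receipt is known to the participants of at least one of these calls. For $r\geq 1$ this implies, by (F1), that depth $r$ has been attained.

A *group of $r$-experts* is the set of participants of a call at the end of which they are $r$-experts. By (F2), each member of such a group knows the level-$r$ receipts of all its members. One member can thus speak for the whole group.

**Lemma 1** *Let $r\ge1$. Consider disjoint groups of $r$-experts, and call the agents in none of them outsiders. A family of calls in the next step carries level $r$ provided that each of these calls contains a member of a group, each group has a member in one of these calls, and each outsider is in one of these calls.*

**Proof:** The receipts of a group are known in any call containing one of its members. Each outsider is in a call with an $r$-expert. By (F2) it becomes an $r$-expert, and its receipt is known in that call. ∎

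## 3 Minimising the number of steps for an odd number of agents

At depth 1 on a complete graph, the optimum is $k=\lceil\log_2n\rceil$ steps for even $n$ and $k+1$ steps for odd $n$ [7]. Our protocols use the doubling scheme of Knödel [7], which is also used in [1].

Suppose that $G$ contains all edges between two sets $V_1$ and $V_2$ which partition the agents and have sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. The protocols will only use these edges. A *couple* consists of one agent from $V_1$ and one from $V_2$.

**Lemma 2** *Suppose that $m\le2^j$ calls, each between $V_1$ and $V_2$, carry level $r$. Then $j$ further steps suffice to turn their $2m$ participants into $m$ couples, each of which is a group of $(r+1)$-experts.*

**Proof:** Write the calls as $\{x_i,y_i\}$, with $x_i\in V_1$, $y_i\in V_2$ and $i\in\mathbb Z/m\mathbb Z$. In the $t$-th further step, let $x_i$ call $y_{i+2^t-1}$ for every $i$.

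We claim that after $t$ further steps, $x_i$ and $y_{i+2^t-1}$ know the receipts known in the original calls $i,\dots,i+2^t-1$. This holds for $t=0$. If it holds for $t$, then the next partner of $x_i$ is $y_{(i+2^t)+2^t-1}$, who supplies the receipts of calls $i+2^t,\dots,i+2^{t+1}-1$. So it holds for $t+1$.

For $t=j$ all $m$ calls are covered. The calls of the last step (the original calls, if $j=0$) give the required couples. ∎

**Proposition 3** *Let $n\ge3$ be odd, $k=\lceil\log_2n\rceil$ and $d\ge1$. If the $n$-vertex graph $G$ contains $K_{\lceil n/2\rceil,\lfloor n/2\rfloor}$, then Parallel-gossip$_G(d)$ can be solved in $d(k-1)+2$ steps if $n\le3\cdot2^{k-2}$, and in $d(k-1)+2+\lfloor d/2\rfloor$ steps otherwise.*

**Proof:** Put $u=2^{k-2}$ and $c=n-2u$. Then $c$ is odd, $1\le c\le2u-1$, and

$$|V_1|=u+\tfrac{c+1}2,\qquad |V_2|=u+\tfrac{c-1}2,\qquad \tfrac{c+1}2\le u .$$

The protocol consists of an opening and two kinds of pass.

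*Opening (2 steps).* Choose a core of $u$ agents from $V_1$ and $u$ agents from $V_2$. In step 1, the other agents call distinct core agents on the opposite side. In step 2, the core agents call each other in $u$ couples. These $u$ calls carry level 0.

*Short pass ($k-1$ steps).* Suppose that $u$ calls carry level $r$. By Lemma 2, $k-2$ steps produce $u$ couples of $(r+1)$-experts. Number these couples $1,\dots,u$. Assign the $(c+1)/2$ outsiders in $V_1$ to the first $(c+1)/2$ couples, one to each. Likewise assign the $(c-1)/2$ outsiders in $V_2$ to the last $(c-1)/2$ couples. In the last step of the pass:

- each outsider calls the member of its assigned couple who is on the opposite side;
- each couple with no outsider repeats its own call.

These calls are disjoint, and by Lemma 1 they carry level $r+1$. If $c\le u$, no couple has two outsiders, so there are $u$ calls. If $c>u$, every couple has an outsider, so there are $c$ calls.

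*Long pass ($k$ steps, used only if $c>u$).* Suppose that $c$ calls carry level $r$. Since $c\le2^{k-1}$, Lemma 2 produces $c$ couples of $(r+1)$-experts in $k-1$ steps. There are $n-2c=2u-c<c$ outsiders, which we assign to distinct couples. This leaves $2(c-u)$ couples, which we arrange in twos. In the last step of the pass:

- each outsider calls the member of its assigned couple who is on the opposite side;
- for each two couples put together, the $V_1$-member of the first calls the $V_2$-member of the second.

There are $(2u-c)+(c-u)=u$ calls, and by Lemma 1 they carry level $r+1$.

If $n\le3u$, then $c\le u$, and we follow the opening by $d$ short passes. Otherwise we follow it by $d$ passes which are alternately short and long, starting with a short one. Exactly $\lfloor d/2\rfloor$ of these are long. In both cases the final calls carry level $d$, and the number of steps is as stated. ∎

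Table 1 shows the protocol for seven agents. Agents 2, 3 and 5 are idle in steps 7 and 8. Their level-2 receipts are nevertheless passed on by agents 7, 6 and 4, their partners in step 6.

| Step | Part | Calls | Depth attained |
|---|---|---|---|
| 1 | opening | 5–2, 7–4, 1–6 | |
| 2 | opening | 1–2, 3–4 | |
| 3 | short pass | 1–4, 3–2 | |
| 4 | short pass | 5–4, 7–2, 3–6 | 1 |
| 5 | long pass | 5–2, 7–6, 3–4 | |
| 6 | long pass | 5–4, 7–2, 3–6 | |
| 7 | long pass | 1–4, 7–6 | 2 |
| 8 | short pass | 1–6, 7–4 | |
| 9 | short pass | 3–6, 5–4, 7–2 | 3 |

**Table 1.** Seven agents attain depth 3 in nine steps. The lower bound stated in [1] is ten.

We turn to optimality. The next two lemmas will be needed again in Section 4, so we prove them for calls with at most $q$ participants, where $2\le q<n$. Put $k=\lceil\log_qn\rceil$ and $u=q^{k-2}$, so that $qu<n\le q^2u$.

Fix a plan which attains depth $d$. For $1\le r\le d$, let $\tau_r$ be the first time at which all agents are $r$-experts. A block of step $\tau_r$ is *$r$-critical* if it contains an agent who was not an $r$-expert at time $\tau_r-1$. Put $\tau_0=1$, and call every block of step 1 *$0$-critical*, including the singletons. Let $m_r\ge1$ be the number of $r$-critical blocks.

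Agent $w$ *reaches* agent $v$ between times $t$ and $t'\ge t$ if there are agents $w=v_t,v_{t+1},\dots,v_{t'}=v$ such that $v_{i-1}$ and $v_i$ lie in the same block of step $i$, for $t<i\le t'$. Consecutive agents may be equal. Over $j$ steps, an agent reaches at most $q^j$ agents and is reached by at most $q^j$ agents. A block of step $t$ *reaches $v$ by time $t'$* if one of its members reaches $v$ between times $t$ and $t'$.

**Lemma 4** *Let $0\le r<d$. If $v$ is an $(r+1)$-expert at time $t$, then $t\ge\tau_r$ and every $r$-critical block reaches $v$ by time $t$.*

**Proof:** The inequality follows from (F1) if $r\ge1$. For $r=0$ it holds because nobody initially knows all the secrets.

Let $B$ be an $r$-critical block. If $r\ge1$, choose $w\in B$ and a fluent $f=K_wf'$ of depth $r$ which is false at time $\tau_r-1$. If $r=0$, choose any $w\in B$ and let $f=s_w$. In both cases, no agent other than $w$ knows $f$ at time $\tau_r-1$.

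By the rule for calls, an agent can learn $f$ only in a call which includes $w$ or an agent who already knew $f$. By induction on $t'$, every agent who knows $f$ at a time $t'\ge\tau_r-1$ is therefore reached by $w$ between times $\tau_r-1$ and $t'$. This applies to $v$ at time $t$. The second agent in the resulting chain belongs to $B$, so $B$ reaches $v$ by time $t$. ∎

For $1\le r\le d$, *phase $r$* consists of steps $\tau_{r-1}+1,\dots,\tau_r$. Its *excess* is $\tau_r-\tau_{r-1}-(k-1)$, and it is *short* if its excess is 0. Thus

$$\tau_d=d(k-1)+1+(\text{total excess}).\tag{1}$$

The first assertion of the next lemma is the argument given in [1] for even $n$. The others describe the two ends of a short phase.

**Lemma 5** *Every phase has non-negative excess. If phase $r$ is short, then:*

*(a) if $q$ does not divide $n$, then $m_{r-1}\le(q-1)u$;*

*(b) $m_r\ge(n-qu)/(q-1)$;*

*(c) if $m_{r-1}>u$, then $m_r\ge n/q$.*

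**Proof:** Let $B$ be an $(r-1)$-critical block. By Lemma 4, it reaches all agents by time $\tau_r$. Within $k-2$ steps it can reach at most $qu<n$ agents, so the phase has at least $k-1$ steps. Now suppose that it has exactly $k-1$.

(a) Some block of step $\tau_r$ has at most $q-1$ members. An agent in this block is reached by at most $(q-1)q^{k-2}$ agents between times $\tau_{r-1}$ and $\tau_r$. By Lemma 4, these agents include a member of each $(r-1)$-critical block, and these blocks are disjoint.

(b) Let $X$ be the set of agents reached by $B$ by time $\tau_r-1$, so that $|X|\le qu$. By Lemma 4, an agent outside $X$ is not an $r$-expert at that time, so its block in step $\tau_r$ is $r$-critical. This block must contain a member of $X$, and hence contains at most $q-1$ agents outside $X$.

(c) Each agent is reached by at most $u$ agents between times $\tau_{r-1}$ and $\tau_r-1$. If $m_{r-1}>u$, Lemma 4 shows that nobody is an $r$-expert at time $\tau_r-1$. All blocks of step $\tau_r$ are then $r$-critical, and there are at least $n/q$ of them. ∎

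**Theorem 6** *Let $n\ge3$ be odd, $k=\lceil\log_2n\rceil$ and $d\ge1$. For every $n$-vertex graph $G$, a solution of Parallel-gossip$_G(d)$ has at least $d(k-1)+2$ steps. If $n>3\cdot2^{k-2}$, it has at least $d(k-1)+2+\lfloor d/2\rfloor$ steps. The protocols of Proposition 3 are therefore optimal.*

**Proof:** We take $q=2$ in the lemmas. Some agent is idle in step 1. It forms a 0-critical block which reaches at most $2^{k-1}=2u<n$ agents by time $k$. Hence $\tau_1\ge k+1$, that is, phase 1 has excess at least 1. By (1), this gives the first bound, and also the second bound when $d=1$.

Suppose that $n>3u$ and $d\ge2$. If phase $r<d$ is short, then $m_r\ge n-2u>u$ by Lemma 5(b), so phase $r+1$ is not short by Lemma 5(a). Any $j$ consecutive phases therefore have total excess at least $\lfloor j/2\rfloor$.

If phase 1 has excess at least 2, the total excess is at least $2+\lfloor(d-1)/2\rfloor\ge1+\lfloor d/2\rfloor$.

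Otherwise $\tau_1=k+1$. At least $n-2u$ agents have not been reached by the idle agent's block by time $k$. None of them is yet a 1-expert, and in step $k+1$ each must call an agent who has been reached. Hence $m_1\ge n-2u>u$, and phase 2 is not short by Lemma 5(a). The total excess is at least $2+\lfloor(d-2)/2\rfloor=1+\lfloor d/2\rfloor$.

In both cases, (1) gives the second bound. ∎

Compared with $dk+1$, the saving is exactly $d-1$ steps when $n\le3\cdot2^{k-2}$, and $\lceil d/2\rceil-1$ steps otherwise. For seven agents, the example discussed in [1], the optimum is $\lfloor5d/2\rfloor+2$ rather than $3d+1$. For three agents it is $d+2$, a value already attained by the sequential protocol of [1, Proposition 2].

## 4 Conference calls

Parallel gossiping by conference calls was studied at depth 1 by Schmitt [9]. We solve the problem at every depth, without relying on that work. One call suffices if $n\le q$, so we assume $n>q\ge3$. As before, $k=\lceil\log_qn\rceil$ and $u=q^{k-2}$. Table 2 divides the values of $n$ into three ranges and defines a function $e(d)$ in each.

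| Range | Condition | $e(d)$ |
|---|---|---|
| I | $q$ divides $n$, or $n\le(q^2-q)u$ | $0$ |
| II | $q$ does not divide $n$, and $(q^2-q)u<n\le(q^2-q+1)u$ | $\lceil d/3\rceil$ |
| III | $q$ does not divide $n$, and $n>(q^2-q+1)u$ | $\lceil d/2\rceil$ |

**Table 2.** For $n>q\ge3$, the optimal number of steps is $d(k-1)+1+e(d)$.

We need a replacement for Lemma 2 which can change the number and size of the calls. Its communication pattern is that of the generalised de Bruijn digraphs [6]. Let $n_0=n$ if $k=2$, and $n_0=q\lfloor n/q\rfloor$ if $k\ge3$.

**Lemma 7** *Let $a,\alpha,b,\beta$ be positive integers such that*

$$\max(a\alpha,\,b\beta)\le N:=\min(\alpha\beta u,\,n_0).$$

*Suppose that $a$ calls, each with at least $\alpha$ participants, carry level $r$. Then $k-2$ further steps suffice to obtain $b$ disjoint teams of $\beta$ agents such that, in each team, every level-$r$ receipt is known to some member.*

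**Proof:** If $k=2$, then $u=1$, so $a\le\beta$ and $b\le\alpha$. Give each team one participant of each call, and complete the teams with unused agents. This is possible because $b\beta\le n$.

Suppose that $k\ge3$. Then $N=qm$ for some integer $m$. Consider $N$ seats, numbered modulo $N$, at $m$ tables, numbered modulo $m$. Table $i$ has seats $qi,\dots,qi+q-1$. For $0\le x<a$, place $\alpha$ participants of call $x$ in the seats

$$x+\lfloor jN/\alpha\rfloor\qquad(0\le j<\alpha).$$

The cyclic gaps between the numbers $\lfloor jN/\alpha\rfloor$ are at least $\lfloor N/\alpha\rfloor\ge a$, so no seat is used twice. The gaps are at most $\lceil N/\alpha\rceil\le\beta u$, so any $\beta u$ consecutive seat numbers include a participant of every call. Fill the remaining seats with other agents, which is possible because $N\le n$.

In each of the $k-2$ steps, every table holds a call. Between steps, the agents are reseated so that table $i$ receives one agent from each of the tables $qi,\dots,qi+q-1$, counted with multiplicity. This can be done because the numbers $0,\dots,qm-1$ represent each residue modulo $m$ exactly $q$ times. By induction, after $t\ge1$ steps the agents at table $i$ know all receipts known to the original occupants of seats $q^ti,\dots,q^t(i+1)-1$.

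After the last step, for $0\le z<b$, form team $z$ by taking one agent from each of the tables $\beta z,\dots,\beta z+\beta-1$, again with multiplicity. Since $b\beta\le qm$, no table has to supply more than $q$ agents. As $q^{k-2}=u$, the members of team $z$ together know the receipts from seats $\beta uz,\dots,\beta u(z+1)-1$. These include all level-$r$ receipts. ∎

**Proposition 8** *For $n>q\ge3$ and $d\ge1$, Conference-gossip$_{n,q}(d)$ can be solved in $d(k-1)+1+e(d)$ steps.*

**Proof:** Let $g=\lceil n/q\rceil$.

**Range I.** We first choose $\alpha\in\{2,\dots,q\}$ such that $g\alpha\le\min(\alpha^2u,n_0)$. If $q$ divides $n$, take $\alpha=q$. Otherwise $g\le(q-1)u$, and there are two cases.

- If $k=2$, take $\alpha=g$. Since $g+1\le q$, we have $g^2\le q(g-1)+1\le n$.
- If $k\ge3$, take $\alpha=q-1$. Since $g>q$, we have $g(q-1)\le q(g-1)=n_0$.

As $g\alpha\le n\le gq$, step 1 can partition the agents into $g$ calls with at least $\alpha$ participants each. These calls carry level 0.

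Whenever $g$ such calls carry level $r$, apply Lemma 7 with $a=b=g$ and $\beta=\alpha$. Then extend the teams to a partition of all agents into $g$ calls of size at most $q$, and make these calls. Everybody is now an $(r+1)$-expert, so by (F2) these calls carry level $r+1$. Each such pass takes $k-1$ steps, which gives $d(k-1)+1$ steps in total.

**Ranges II and III.** Put $p=(q-1)u$ and $c=n-qp$. Then

$$0<c<qu,\qquad g\le qu,\qquad g(q-1)\le qp\le n_0 ,$$

and Range II is the case $c\le u$. We use three configurations, according to the calls which carry the current level:

- **A:** $g$ calls, each with at least $q-1$ participants;
- **B:** $p$ calls, each with $q$ participants;
- **C:** $u$ calls, each with $q$ participants.

Since $g(q-1)\le n\le gq$, step 1 can produce configuration A at level 0. Each of the following passes goes from level $r$ to level $r+1$. When we form the calls of configuration B or C, any places left free are filled with unused agents. There are enough agents because $n>qp$.

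*From B to A in $k-1$ steps.* Apply Lemma 7 with $(a,\alpha,b,\beta)=(p,q,g,q-1)$, for which $N=qp$. At most $g$ agents belong to no team. Add them to distinct teams, and let every team hold a call. Everybody is now an $(r+1)$-expert, and these calls carry level $r+1$.

*From A to B in $k$ steps.* Apply Lemma 7 with $(a,\alpha,b,\beta)=(g,q-1,p,q)$, for which again $N=qp$, and let every team hold a call. After these $k-1$ steps there are $p$ groups of $(r+1)$-experts and $c$ outsiders. Choose one delegate from each group. In the last step, form $p$ calls with one delegate each and distribute the outsiders among them. There is room because $c<qu\le(q-1)^2u=(q-1)p$. By Lemma 1, these calls carry level $r+1$.

*From A to C in $k$ steps, in Range II.* The first $k-1$ steps and the choice of delegates are as in the previous pass. In the last step, form $u$ calls with $q-1$ delegates each, and put the $c\le u$ outsiders in distinct calls. Lemma 1 applies again.

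*From C to B in $k-1$ steps, in Range II.* Label the $q^{k-1}$ participants of the $u$ calls by the points of $\{0,\dots,q-1\}^{k-1}$, so that the calls are the lines in the first coordinate direction. For $j=2,\dots,k-1$ in turn, let the lines in direction $j$ hold calls. After these $k-2$ steps, every labelled agent knows all level-$r$ receipts, and the lines in direction $k-1$ are $u$ groups of $(r+1)$-experts. There are $n-qu\le(q-1)^2u=(q-1)p$ outsiders. Choose $q-1$ delegates from each group. In the last step, form $p$ calls with one delegate each and distribute the outsiders among them. By Lemma 1, these calls carry level $r+1$.

In Range II we repeat the cycle A, C, B, A, and in Range III the cycle A, B, A. The passes leaving A take $k$ steps and the others take $k-1$. Among the first $d$ passes, the number leaving A is $\lceil d/3\rceil$ in Range II and $\lceil d/2\rceil$ in Range III. ∎

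These protocols cannot be improved.

**Theorem 9** *For $n>q\ge3$ and $d\ge1$, every solution of Conference-gossip$_{n,q}(d)$ has at least $d(k-1)+1+e(d)$ steps.*

**Proof:** By (1), we must show that the total excess is at least $e(d)$. In Range I this is the first assertion of Lemma 5.

In Ranges II and III, $q$ does not divide $n$ and $n/q>(q-1)u$. Since $m_0\ge n/q$, Lemma 5(a) shows that phase 1 is not short.

In Range III, if phase $r$ is short, then Lemma 5(b) gives

$$m_r\ge\frac{n-qu}{q-1}>(q-1)u .$$

By Lemma 5(a), no two consecutive phases are short. The total excess is therefore at least $1+\lfloor(d-1)/2\rfloor=\lceil d/2\rceil$.

In Range II, suppose that phases $r$ and $r+1$ are both short. Since $q\ge3$, Lemma 5(b) gives

$$m_r\ge\frac{n-qu}{q-1}>\frac{q(q-2)}{q-1}\,u\ge u .$$

Lemma 5(c) then gives $m_{r+1}\ge n/q>(q-1)u$. By Lemma 5(a), no three consecutive phases are short. The total excess is therefore at least $1+\lfloor(d-1)/3\rfloor=\lceil d/3\rceil$. ∎

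For example, with three-party calls, 18 agents need exactly $2d+1$ steps, 19 agents need $2d+1+\lceil d/3\rceil$, and 22 agents need $2d+1+\lceil d/2\rceil$.

## 5 Discussion and conclusion

Together with the result of [1] for two-way calls and even $n$, our results give the optimal number of parallel steps on a complete graph for every number of agents, every depth and every maximum call size. For $n>q\ge2$ and $k=\lceil\log_qn\rceil$, the optimal number of steps per level tends to $k-1$, $k-\frac23$ or $k-\frac12$ as $d$ grows. The middle value occurs only for $q\ge3$. The limit is never $k$, the value stated in [1] for two-way calls and odd $n$.

None of our protocols uses the value of $d$ except to decide when to stop. In each case, a single infinite schedule thus attains every depth at the earliest possible time.

Infinite schedules also occur in perpetual gossiping [8], where every window of a given length must contain a complete gossip. The requirement here is different, since new receipts arise at times determined by the schedule, and a receipt created in a call is at once known to all its participants. Higher-order goals have also been studied for agents who transmit only secrets and must infer the rest [3]. Our bounds concern the model of [1], in which higher-order knowledge is transmitted explicitly and nothing is inferred from a clock or from knowledge of the protocol.

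We leave three questions open. The first is how few edges a graph can have while still attaining the bounds of Theorem 6 at every depth. The second is to find the exact optimum when the number of simultaneous calls is limited, which would interpolate between the sequential and parallel problems of [1]. The third is to find the exact optimum for parallel one-way calls, where a sender does not obtain the receiver's receipt and Lemma 1 is no longer available.
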